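\documentclass[reqno,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\sfP}{{\sf P}}
\newcommand{\sfd}{{\sf d}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cons}{\mathscr E}
\newcommand{\pan}{\mathscr P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\mathrm d}
\renewcommand{\div}{\mathrm{div}}
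\allowdisplaybreaks

\title{Costa's Entropy Power Inequality on Carnot groups of step two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the concavity of Shannon's entropy power along the heat flow on Carnot groups of step two, where no curvature-dimension condition holds. We prove it under an algebraic condition, which is met by generic groups whose corank $m$ is at most a small multiple of the rank $d$, and also on every group of Heisenberg type. On the latter the best dimensional parameter is $d+\frac94m+O(m^2/d)$; for large $d$ it lies strictly between the homogeneous and the geodesic dimension. For both classes we extend the inequality to entropic interpolations. The extension has one more error term than in the Euclidean case, and it is false without it. Finally, Costa's inequality fails for every value of the parameter on the free step-two groups of rank at least $14$, where the heat flow can increase the Fisher information.
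\end{abstract}

\tableofcontents

\section{Introduction and statement of the results}

For a probability density $u$ and a parameter $N>0$, the entropy, the entropy power and the Fisher information of $u$ are
\[
\cH(u):=-\int u\log u,\qquad \cN_N(u):=\exp\Big(\frac2N\cH(u)\Big),\qquad \cI(u):=\int|\nabla\log u|^2u .
\]
Let $\sfP_t=e^{t\Delta}$ be the heat semigroup. Costa's theorem \cite{Costa} states that on $\R^n$, with $N=n$,
\begin{equation}\label{eq:costa}
\frac{\d^2}{\d t^2}\cN_N(\sfP_tu)\le0,\qquad\forall t>0 .
\end{equation}
Since $\frac{\d}{\d t}\cH(\sfP_tu)=\cI(\sfP_tu)$, this is a quantitative form of the monotonicity of the Fisher information.

Tamanini \cite{Tamanini} extended \eqref{eq:costa} to entropic interpolations (see also \cite{Ripani}). These are the curves of probability densities
\begin{equation}\label{eq:interp}
\rho_t=f_tg_t,\qquad f_t:=\sfP_tf,\quad g_t:=\sfP_{T-t}g,\qquad t\in[0,T],
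\end{equation}
and the heat flow corresponds to $g\equiv1$. His result is
\begin{equation}\label{eq:tam}
\frac{\d^2}{\d t^2}\cN_N(\rho_t)\le\frac4{N^2}\cN_N(\rho_t)\,\cI(\rho_t)\,\cons_T,
\qquad
\cons_T:=\frac12\int\Big|\nabla\log\frac{g_t}{f_t}\Big|^2\rho_t-\frac12\cI(\rho_t),
\end{equation}
where the energy $\cons_T$ is independent of $t$ and vanishes for the heat flow. Both inequalities follow from Bochner's inequality $\Gamma_2(\varphi)\ge(\Delta\varphi)^2/N$, and so they extend to manifolds with non-negative Ricci curvature \cite{Villani,LiLi,Tamanini}.

In this paper we ask what is left of \eqref{eq:costa} and \eqref{eq:tam} in sub-Riemannian geometry, and which dimension they detect there. None of the usual tools applies. The operator $\Gamma_2$ has no lower bound in terms of the gradient, and the entropy is not semiconcave along Wasserstein geodesics \cite{Juillet,AS}. Already on the Heisenberg group the gradient estimate for $\sfP_t$ needs a constant larger than one \cite{DM}, so it does not even give the monotonicity of $\cI$.

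\bigskip

A Carnot group of step two, rank $d$ and corank $m\ge1$ is $\G=\R^d_x\times\R^m_z$ with the Lebesgue measure and the left-invariant vector fields
\[
X_i=\partial_{x_i}+\frac12\sum_{\alpha=1}^m(J_\alpha x)_iZ_\alpha,\qquad Z_\alpha=\partial_{z_\alpha},\qquad [X_i,X_j]=-\sum_{\alpha=1}^m(J_\alpha)_{ij}Z_\alpha ,
\]
where $J_1,\dots,J_m$ are linearly independent skew-symmetric $d\times d$ matrices. From now on $\nabla=(X_1,\dots,X_d)$, $\nabla_z=(Z_1,\dots,Z_m)$ and $\Delta=\sum_iX_i^2$. The homogeneous dimension of $\G$ is $Q=d+2m$. Matrices carry the Hilbert--Schmidt product. After a linear change of the variable $z$ we may, and do, assume that $\langle J_\alpha,J_\beta\rangle=d\,\delta_{\alpha\beta}$. With this normalization we define the invariant
\[
\kappa=\kappa(\G):=\max_{e\in\R^d,\ |e|=1}\ \sum_{\alpha,\beta=1}^m\langle J_\alpha e,J_\beta e\rangle^2 .
\]
One always has $\kappa\ge m$. Equality holds on the groups of \emph{Heisenberg type} \cite{Kaplan}, defined by $J_\alpha J_\beta+J_\beta J_\alpha=-2\delta_{\alpha\beta}\Id$. The Heisenberg group $\mathbb H^n$ is the one with $d=2n$ and $m=1$.

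Let $\sfd$ be the Carnot--Carath\'eodory distance from the origin, and let $\cA$ be the class of bounded functions $f\ge0$ with $0<\int(1+\sfd^2)f<\infty$. We denote by $N_*(\G)$ the smallest $N$ such that \eqref{eq:costa} holds for all probability densities $u\in\cA$, and we set $N_*(\G)=\infty$ if there is none. Then \eqref{eq:costa} holds for all $N\ge N_*(\G)$; see \eqref{eq:equiv}.

\begin{Theorem}\label{thm:general}
Every Carnot group of step two satisfies $N_*(\G)>Q$. If $20\kappa\le d$, then
\[
N_*(\G)\le\frac{d^2}{d-19\kappa}.
\]
\end{Theorem}

The assumption $20\kappa\le d$ holds for generic groups with $m\le cd$, where $c>0$ is universal (Remark \ref{rem:generic}). On groups of Heisenberg type no assumption is needed, and we identify $N_*$ up to a small error.

\begin{Theorem}\label{thm:htype}
If $\G$ is of Heisenberg type, then $N_*(\G)\le4d$ and, for a universal constant $C$,
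\begin{equation}\label{eq:nine-fourths}
\Big|N_*(\G)-\Big(d+\frac94m\Big)\Big|\le C\,\frac{m^2}{d}.
\end{equation}
In particular $N_*(\mathbb H^n)=2n+\frac94+O(1/n)$.
\end{Theorem}

By the Radon--Hurwitz theorem $m=O(\log d)$ on these groups, so the right-hand side of \eqref{eq:nine-fourths} tends to zero as $d\to\infty$. Thus a central direction counts asymptotically for $9/4$ in Costa's inequality. It counts for $2$ in the growth of volumes, and for $3$ in the geodesic dimension $d+3m$, which governs the measure contraction property \cite{Juillet,BR}.

For entropic interpolations we need two more quantities:
\[
\cR_t:=\int|\nabla\log f_t|^2\,|\nabla\log g_t|^2\rho_t,\qquad
\pan_T:=\int\Big(\Delta f_t\,\Delta g_t-\frac{d^2}4\langle\nabla_zf_t,\nabla_zg_t\rangle\Big).
\]
Both vanish for the heat flow. The second does not depend on $t$, because $\Delta$ and $Z_\alpha$ commute with $\sfP_t$. We always take $f\in\cA$ and $g\in\cA\cup\{1\}$ in \eqref{eq:interp}. This covers the interpolation between any two probability measures with bounded densities and supports \cite[Proposition 2.1]{GT}.

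\begin{Theorem}\label{thm:bridge}
Let $\G$ be a Carnot group of step two.
\begin{enumerate}[(i)]
\item If $20\kappa\le d$ and $N\ge d^2/(d-19\kappa)$, there is $C=C(\G,N)$ such that along every entropic interpolation, for all $t\in(0,T)$,
\begin{equation}\label{eq:bridge}
\frac{\d^2}{\d t^2}\cN_N(\rho_t)\le\cN_N(\rho_t)\Big(\frac4{N^2}\cI(\rho_t)\,\cons_T+C\,\cR_t\Big).
\end{equation}
\item If $\G$ is of Heisenberg type and $N>4d$, the same holds with $\cR_t+|\pan_T|$ in place of $\cR_t$.
\item For every $\G$ and every $N>0$, some entropic interpolation violates \eqref{eq:tam}.
\end{enumerate}
\end{Theorem}

So \eqref{eq:costa} and \eqref{eq:tam}, which have the same proof on Riemannian manifolds, are different conditions on a space. Our last result shows that some restriction on $\G$ is necessary even for \eqref{eq:costa}. Let $\mathbb S_m$ be the step-two group with generators $X_0,\dots,X_m$ whose only non-zero brackets are the $m$ independent fields $[X_0,X_\alpha]$.

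\begin{Theorem}\label{thm:fail}
On $\mathbb S_m$ with $m\ge13$, and on the free step-two groups of rank $d\ge14$, there is a probability density $u\in\cA$ such that $t\mapsto\cI(\sfP_tu)$ is strictly increasing for small $t$. In particular $N_*=\infty$ on these groups. Moreover, on each $\mathbb S_m$ there is $u$ with $\sup_t\cI(\sfP_tu)\ge c\sqrt m\,\cI(u)$, where $c>0$ is universal.
\end{Theorem}

The closest earlier work is that of Chang and Wu \cite{CW}. They derived monotonicity formulas of Nash and Perelman type for the heat equation on closed pseudohermitian manifolds, under a curvature assumption and using the non-negativity of the CR Paneitz operator of \cite{GL}. Hence for the groups $\mathbb H^n$ the mere finiteness of $N_*$ should not be regarded as new. Ivanov and Petkov \cite{IP} proved the monotonicity of the Fisher information on compact quaternionic contact manifolds under analogous positivity assumptions. Those arguments use a complex or quaternionic structure, whereas the identity \eqref{eq:twisted} behind Theorem \ref{thm:general} holds in every group of step two. The bound $4d$ is obtained from an $L^2$ estimate for the horizontal Hessian which, on $\mathbb H^n$, is due to Domokos and Manfredi \cite{DoM}. A different substitute for Bochner's inequality is that of Baudoin and Garofalo \cite{BG}; it involves the vertical gradient as well.

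We do not determine the exact value of $N_*$ when it is finite, nor all the groups for which it is finite.

\medskip

Section \ref{sec:gamma} contains the proofs of the upper bounds on $N_*$ and of Theorem \ref{thm:bridge}(i)--(ii). Section \ref{sec:sharp} contains the lower bounds and the counterexamples.

\section{Proof by \texorpdfstring{$\Gamma$}{Gamma}-calculus}\label{sec:gamma}

We first explain where the number $9/4$ comes from; nothing in Section \ref{sec:heur} is used later. We then collect the required identities and prove the inequalities.

\subsection{Heuristics}\label{sec:heur}

Let $\G$ be of Heisenberg type with $d$ large. Consider a Gaussian density with variance $\sigma$ in each coordinate $x_i$ and variance $v$ in each coordinate $z_\alpha$. The diffusivity in $z$ is $|x|^2/4$, which concentrates around $d\sigma/4$. So the density should stay almost Gaussian, with $\sigma'=2$ and $v'=d\sigma/2$. Put $r=d\sigma^2/(4v)$. From $\cH=\frac d2\log\sigma+\frac m2\log v+\mathrm{const}$ we find
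\[
\cH'=\frac{d+mr}\sigma,\qquad \cH''=-\frac2{\sigma^2}\big(d-mr+mr^2\big).
\]
Thus \eqref{eq:costa} requires
\[
N\ge\frac{(d+mr)^2}{d-mr+mr^2}\approx d+m(3r-r^2).
\]
The self-similar solution has $r=2$ and gives $Q$, but the worst case is $r=3/2$.

The term $-mr$ has the wrong sign: as $x$ spreads, the diffusion in $z$ speeds up. It is compensated by the term $mr^2$, which comes from the Hessian of $\log u$ in the directions $J_\alpha\nabla\log u$. The proof below finds this compensation for arbitrary densities.

\subsection{Integration by parts}

Let $p_t$ be the heat kernel, so that $\sfP_tf=f*p_t$ and $p_t(x,z)=t^{-Q/2}p_1(x/\sqrt t,z/t)$. Let $X^I$ denote any product of the fields $X_i$. For every $\varepsilon\in(0,4)$ one has
\[
|X^Ip_1|\le C_{I,\varepsilon}\,e^{-\sfd^2/(4+\varepsilon)},\qquad p_1\ge c_\varepsilon\,e^{-\sfd^2/(4-\varepsilon)};
\]
see \cite[Chapter IV]{VSC} and \cite{Varopoulos}. Hence $\int|X^Ip_t|^qp_t^{1-q}<\infty$ for all $q\ge1$, and by H\"older's inequality
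\[
\int|X^I\sfP_tf|^q(\sfP_tf)^{1-q}\le\|f\|_{L^1}\int|X^Ip_t|^qp_t^{1-q}.
\]
Set $\varphi:=\log f_t$ and $\psi:=\log g_t$, and write $\E$ for integration against $\rho_t$. Since $f$ and $g$ are bounded, all derivatives $X^I\varphi$, $X^I\psi$ of positive order lie in every $L^q(\rho_t)$, $q<\infty$, locally uniformly in $t\in(0,T)$. The horizontal derivatives of the cut-offs $\chi(x/R,z/R^2)$ are $O(1/R)$, so all the integrations by parts below are justified. By uniform integrability, the expectation of any polynomial in these derivatives is continuous in $t$.

Recall that $\Gamma_2(\varphi)=\frac12\Delta|\nabla\varphi|^2-\langle\nabla\varphi,\nabla\Delta\varphi\rangle$. We have
\[
(\partial_t-\Delta)(f_t\varphi)=-f_t|\nabla\varphi|^2,\qquad(\partial_t-\Delta)(f_t|\nabla\varphi|^2)=-2f_t\Gamma_2(\varphi),
\]
and the time-reversed identities for $g_t$. Moreover $f_t\varphi$ and $g_t\psi$ are integrable, by the moment assumption in $\cA$. As in \cite{Leonard}, it follows that $t\mapsto\cH(\rho_t)$ is of class $C^2$ on $(0,T)$, with
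\begin{equation}\label{eq:derivatives}
\frac\d{\d t}\cH(\rho_t)=\E|\nabla\varphi|^2-\E|\nabla\psi|^2,\qquad
\frac{\d^2}{\d t^2}\cH(\rho_t)=-2\,\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big].
\end{equation}
In particular \eqref{eq:costa} is equivalent to
\begin{equation}\label{eq:equiv}
N\cJ(\sfP_tu)\ge\cI(\sfP_tu)^2\quad\forall t>0,\qquad\text{where }\ \cJ(u):=\int\Gamma_2(\log u)\,u .
\end{equation}

Now fix $t$. Split the matrix $D\varphi:=(X_iX_j\varphi)_{ij}$ into its symmetric part $H$ and its skew-symmetric part $W$. Then
\[
W=-\frac12\sum_\alpha(Z_\alpha\varphi)J_\alpha,\qquad |W|^2=\frac d4|\nabla_z\varphi|^2 .
\]
We abbreviate
\[
a:=\nabla\varphi,\qquad s:=|a|^2,\qquad\tau:=\Delta\varphi .
\]
Every statement about $\varphi$ has a counterpart for $\psi$, and we add subscripts when both occur. On $d\times d$ matrices define
\[
\cC M:=\sum_\alpha J_\alpha MJ_\alpha^\top .
\]
This operator is self-adjoint, and it preserves symmetric and skew-symmetric matrices.

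To keep track of the error terms, put
\[
\cK:=\E\big[|D\varphi|^2+|\nabla\varphi|^4+|D\psi|^2+|\nabla\psi|^4\big].
\]
We write $\err$ for any quantity such that, for every $\eta>0$,
\[
|\err|\le\eta\,\cK+C_\eta\cR_t ,
\]
with $C_\eta$ independent of $f,g,T$ and $t$. Both $\sqrt{\cK\cR_t}$ and $\sqrt{\cK|\err|}$ are of this type. For the heat flow $\cR_t=0$, so all such terms vanish.

\begin{Lemma}\label{lem:identities}
On every Carnot group of step two,
\begin{align}
\E\,\Gamma_2(\varphi)&=\E\big[|H|^2-3|W|^2\big]+\err,\label{eq:bochner}\\
\E\big[d|W|^2+\langle W,\cC W\rangle\big]&=-\E\big[\langle H,\cC H\rangle+\langle H,\cC(a\otimes a)\rangle\big]+\err,\label{eq:twisted}\\
\E\big[s^2+s\tau+2H(a,a)\big]&=\err,\label{eq:quartic}\\
\E\,\Gamma_2(\varphi)&=\E\big[(\tau+s)(\tau+s/2)\big]+\err.\label{eq:trace}
\end{align}
\end{Lemma}

\begin{proof}
Write $\div V=\sum_iX_iV_i$. Suppose that $f_tF=\div(f_tV)$, where $V$ is a polynomial in $a$ and $D\varphi$ with $|V|\le C(|D\varphi|+s)|a|$. Then $\E F=-\E\langle V,\nabla\psi\rangle$, so $|\E F|\le C'\sqrt{\cK\cR_t}$ and $\E F=\err$. Each of the four identities is of this form.

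The brackets are central, so $\Gamma_2(\varphi)=|D\varphi|^2+4\sum_{i,j}a_jX_iW_{ij}$. Since $W(a,a)=0$,
\[
\sum_{i,j}X_i(f_ta_jW_{ij})=f_t\Big(|W|^2+\sum_{i,j}a_jX_iW_{ij}\Big).
\]
As $|D\varphi|^2=|H|^2+|W|^2$, this gives \eqref{eq:bochner}.

For \eqref{eq:twisted}, fix $\alpha$ and let $Y_i:=\sum_k(J_\alpha)_{ik}X_k$. By our normalization,
\begin{equation}\label{eq:S}
S:=\sum_iX_iY_i=-\sum_iY_iX_i=\frac12\sum_{i,k}(J_\alpha)_{ik}[X_i,X_k]=-\frac d2Z_\alpha .
\end{equation}
In particular $S$ is central. Expanding the right-hand side below, we see that for every smooth $w$
\[
\sum_{i,j}X_iX_jw\;Y_iY_jw+(Sw)^2=\sum_{i,j}X_i\big(X_jw\;Y_iY_jw\big)-\sum_jY_j\big(X_jw\;Sw\big).
\]
Take $w=\sqrt{f_t}$, so that $\nabla w=\frac w2a$ and $Dw=\frac w2(H+W+\frac12a\otimes a)$, and sum over $\alpha$. The right-hand side is a divergence of the required form. By skew-symmetry,
\[
\langle a\otimes a,\cC(a\otimes a)\rangle=\sum_\alpha\langle a,J_\alpha a\rangle^2=0 .
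\]
Hence the left-hand side equals
\[
\frac{f_t}4\Big(\langle H,\cC H\rangle+\langle H,\cC(a\otimes a)\rangle+\langle W,\cC W\rangle+d|W|^2\Big),
\]
which proves \eqref{eq:twisted}.

Identity \eqref{eq:quartic} is the classical one obtained from $V=sa$. Finally, $V=\frac12\nabla s-\tau a$ gives $\E\,\Gamma_2(\varphi)=\E[\tau(\tau+s)-H(a,a)]+\err$. Eliminating $H(a,a)$ by \eqref{eq:quartic} yields \eqref{eq:trace}.
\end{proof}

\subsection{Proof of the inequalities}

Set $A:=-\E\Delta\varphi$ and $B:=-\E\Delta\psi$. Integration by parts gives
\begin{equation}\label{eq:AB}
A=\E|\nabla\varphi|^2+\E\langle\nabla\varphi,\nabla\psi\rangle,\qquad B=\E|\nabla\psi|^2+\E\langle\nabla\varphi,\nabla\psi\rangle .
\end{equation}
The next two propositions replace Bochner's inequality.

We need some linear algebra first. Let $\Sigma:=\cC\Id=\sum_\alpha J_\alpha J_\alpha^\top$, let $\Lambda$ be its largest eigenvalue, and let $\omega$ be the operator norm of $\Sigma-m\Id$. Since $\mathrm{tr}\,\Sigma=md$, we have $\Lambda\ge m$ and $\omega\le\Lambda$. If $e$ is a unit eigenvector for $\Lambda$, then $\kappa\ge\sum_\alpha|J_\alpha e|^4\ge\Lambda^2/m\ge\Lambda$. Moreover, by the Cauchy--Schwarz inequality,
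\[
|\langle M,\cC M\rangle|=\Big|\sum_\alpha\langle J_\alpha^\top M,MJ_\alpha^\top\rangle\Big|\le\Lambda|M|^2 .
\]
Together with the definition of $\kappa$, this shows that
\begin{equation}\label{eq:linalg}
1\le m\le\kappa,\qquad\omega\le\kappa,\qquad|\langle M,\cC M\rangle|\le\kappa|M|^2,\qquad|\cC(a\otimes a)|\le\sqrt\kappa\,|a|^2 .
\end{equation}

Assume $20\kappa\le d$. Put $\gamma:=3/(d-\kappa)$, $\lambda:=1+2/d$ and
\[
c_1:=1-\gamma(\kappa+2\sqrt\kappa),\quad
c_2:=\gamma\Big(\lambda\sqrt\kappa+\frac{2\omega}{\sqrt d}+\frac{2(m+\omega)}d\Big),\quad
c_3:=\frac1d-\frac\gamma d\Big(\lambda\omega+\frac{2m}d\Big).
\]
We have $d\ge20$, $\lambda\le\frac{11}{10}$ and $\gamma\le\frac{60}{19d}$. By \eqref{eq:linalg},
\[
c_1\ge1-3\gamma\kappa\ge\frac{10}{19},\qquad
c_2\le\gamma\sqrt\kappa\Big(\frac{11}{10}+\frac2{\sqrt{20}}+\frac15\Big)\le\frac74\gamma\sqrt\kappa,\qquad
c_3\ge\frac1d-\frac{6\gamma\kappa}{5d}.
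\]
Hence $c_2^2/(4c_1)<15\kappa/d^2$ and $c_3>1/d-4\kappa/d^2$. We can therefore define $N_0$ by
\begin{equation}\label{eq:N0}
\frac1{N_0}:=c_3-\frac{c_2^2}{4c_1}>\frac{d-19\kappa}{d^2}>0 .
\end{equation}

\begin{Proposition}\label{prop:general}
If $20\kappa\le d$ and $N>N_0$, there is $C=C(\G,N)$ such that
\[
\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big]\ge\frac{A^2+B^2}N-C\,\cR_t .
\]
\end{Proposition}

\begin{proof}
Write $H=\mathring H+\frac\tau d\Id$ with $\mathring H$ traceless. Let $h$, $l$, $y$ be the norms of $\mathring H$, $\tau$, $s$ in $L^2(\rho_t)$. By \eqref{eq:quartic} we have $y^2\le(\lambda l+2h)y+|\err|$, and so
\begin{equation}\label{eq:y}
y\le\lambda l+2h+|\err|^{1/2}.
\end{equation}
By \eqref{eq:linalg}, pointwise,
\begin{align*}
\langle H,\cC H\rangle&=\langle\mathring H,\cC\mathring H\rangle+\frac{2\tau}d\langle\mathring H,\Sigma-m\Id\rangle+\frac md\tau^2
\ge-\kappa|\mathring H|^2-\frac{2\omega}{\sqrt d}|\tau||\mathring H|+\frac md\tau^2,\\
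\langle H,\cC(a\otimes a)\rangle&=\langle\mathring H,\cC(a\otimes a)\rangle+\frac\tau d\langle a,\Sigma a\rangle
\ge-\Big(\sqrt\kappa|\mathring H|+\frac{m+\omega}d|\tau|\Big)s .
\end{align*}
Thus \eqref{eq:twisted} implies
\begin{equation}\label{eq:W}
(d-\kappa)\,\E|W|^2\le\kappa h^2+\frac{2\omega}{\sqrt d}hl-\frac mdl^2+\Big(\sqrt\kappa\,h+\frac{m+\omega}dl\Big)y+\err .
\end{equation}
Insert \eqref{eq:y} into \eqref{eq:W}, and the result into \eqref{eq:bochner}. Since $\E|H|^2=h^2+l^2/d$, we get
\[
\E\,\Gamma_2(\varphi)\ge c_1h^2-c_2hl+c_3l^2+\err .
\]
For $N>N_0$ the quadratic form $c_1h^2-c_2hl+(c_3-1/N)l^2$ is positive definite. By \eqref{eq:y} and \eqref{eq:W} we also have $\E[|D\varphi|^2+s^2]\le C(h^2+l^2)+\err$. Finally, $l^2\ge A^2$. Adding the same estimates for $\psi$, we find $c=c(\G,N)>0$ such that
\[
\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big]\ge\frac{A^2+B^2}N+c\,\cK+\err .
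\]
It remains to take $\eta=c$ in the definition of $\err$.
\end{proof}

In low dimension \eqref{eq:twisted} need not control $W$. On groups of Heisenberg type a spectral estimate does.

\begin{Proposition}\label{prop:htype}
If $\G$ is of Heisenberg type and $N>4d$, there is $C=C(\G,N)$ such that
\[
\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big]\ge\frac{A^2+B^2}N-C\,(\cR_t+|\pan_T|) .
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: the spectral estimate.} We recall the proof of the standard inequality
\begin{equation}\label{eq:spectral}
\frac d2\|\nabla_zU\|_{L^2}\le\|\Delta U\|_{L^2},\qquad U\in C_c^\infty(\G).
\end{equation}
Take the Fourier transform in $z$ and fix a frequency $\xi\neq0$. After a rotation of $\R^m$ we may assume that $\xi=(|\xi|,0,\dots,0)$. Let $w$ be the transform of $U$ at $\xi$. Use \eqref{eq:S} with $\alpha=1$, and the fact that $J_1$ is orthogonal. With norms in $L^2(\R^d)$ we obtain
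\[
\frac d2|\xi|\,\|w\|^2=\Big|\sum_i\langle Y_iw,X_iw\rangle\Big|\le\|\nabla w\|^2\le\|w\|\,\|\Delta w\| .
\]
Plancherel's theorem gives \eqref{eq:spectral}.

\emph{Step 2: the skew-symmetric parts.} Put $K:=H+\frac12a\otimes a$ and $k:=\mathrm{tr}\,K=\tau+s/2$. By a cut-off argument \eqref{eq:spectral} applies to $U=\sqrt{\rho_t}$, and it reads
\begin{equation}\label{eq:spectral2}
d\,\E|W_\varphi+W_\psi|^2\le\E\big(k_\varphi+k_\psi+\langle\nabla\varphi,\nabla\psi\rangle\big)^2=\E(k_\varphi+k_\psi)^2+\err .
\end{equation}
We compute the mixed terms. First, $d\,\E\langle W_\varphi,W_\psi\rangle=\frac{d^2}4\int\langle\nabla_zf_t,\nabla_zg_t\rangle$. Next, $k_\varphi=\Delta f_t/f_t-s_\varphi/2$, and likewise for $\psi$. We have $\E[s_\varphi s_\psi]=\cR_t$ and
\[
\E\Big[\frac{\Delta f_t}{f_t}\,s_\psi\Big]=-\E\langle\nabla\varphi,\nabla s_\psi+s_\psi\nabla\psi\rangle=\err ,
\]
and the same holds with the roles of $f_t$ and $g_t$ exchanged. So $\E[k_\varphi k_\psi]=\int\Delta f_t\,\Delta g_t+\err$. Writing $\sum$ for the sum over $\varphi$ and $\psi$, we deduce from \eqref{eq:spectral2} that
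\begin{equation}\label{eq:W2}
d\sum\E|W|^2\le\sum\E k^2+2\pan_T+\err .
\end{equation}

\emph{Step 3: the symmetric parts.} Let $\mathring K$ be the traceless part of $K$, and again $\lambda=1+2/d$. In terms of $K$, the identities \eqref{eq:trace} and \eqref{eq:quartic} become
\begin{equation}\label{eq:K}
\E\,\Gamma_2(\varphi)=\E\Big[k^2+\frac12ks\Big]+\err,\qquad
\frac12\E s^2=\E\big[\lambda ks+2\mathring K(a,a)\big]+\err .
\end{equation}
By \eqref{eq:quartic} we also have $\E|K|^2=\E[|H|^2-\frac12ks]+\err$. Comparing \eqref{eq:bochner} with the first identity in \eqref{eq:K}, we get $\E|K|^2=\E[k^2+3|W|^2]+\err$. Then \eqref{eq:W2} yields
\begin{equation}\label{eq:K0}
\sum\E|\mathring K|^2\le\lambda\sum\E k^2+\frac6d\pan_T+\err .
\end{equation}

\emph{Step 4: conclusion.} Since $\mathring K$ is traceless,
\[
2\mathring K(a,a)\le2\sqrt{1-1/d}\,|\mathring K|\,s\le\frac12s^2+2\Big(1-\frac1d\Big)|\mathring K|^2 .
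\]
The second identity in \eqref{eq:K} therefore gives $\frac\lambda2\E[ks]\ge-(1-\frac1d)\E|\mathring K|^2+\err$. Combining this with \eqref{eq:K0} and the first identity in \eqref{eq:K}, we obtain
\begin{equation}\label{eq:almost}
\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big]\ge\frac1d\sum\E k^2-C|\pan_T|+\err .
\end{equation}
By \eqref{eq:AB}, $\E k_\varphi=-\frac12(A+\E\langle\nabla\varphi,\nabla\psi\rangle)$. Hence $\sum\E k^2\ge\frac14(A^2+B^2)+\err$. Moreover \eqref{eq:W2}, \eqref{eq:K0} and the second identity in \eqref{eq:K} show that $\cK\le C(\sum\E k^2+|\pan_T|)+\err$. Now split $\frac1d=\frac4N+(\frac1d-\frac4N)$ in \eqref{eq:almost}. The first part gives $(A^2+B^2)/N$. The second part is positive, so it absorbs the multiple of $\cK$ contained in $\err$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge}(i)--(ii) and of the upper bounds on $N_*$]
By \eqref{eq:derivatives} and \eqref{eq:AB},
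\[
A+B=\cI(\rho_t),\qquad A-B=\frac\d{\d t}\cH(\rho_t)=\E\langle\nabla\varphi+\nabla\psi,\nabla\varphi-\nabla\psi\rangle .
\]
As in \cite{Tamanini}, the Cauchy--Schwarz inequality gives $(A-B)^2\le\cI(\rho_t)(\cI(\rho_t)+2\cons_T)$, that is, $-2AB\le\cI(\rho_t)\cons_T$. If $20\kappa\le d$ and $N>N_0$, then \eqref{eq:derivatives} and Proposition \ref{prop:general} yield
\begin{align*}
\frac1{\cN_N(\rho_t)}\frac{\d^2}{\d t^2}\cN_N(\rho_t)
&=\frac4{N^2}(A-B)^2-\frac4N\E\big[\Gamma_2(\varphi)+\Gamma_2(\psi)\big]\\
&\le-\frac8{N^2}AB+C\,\cR_t\le\frac4{N^2}\cI(\rho_t)\cons_T+C\,\cR_t .
\end{align*}
By \eqref{eq:N0} this proves (i). Part (ii) follows in the same way from Proposition \ref{prop:htype}.

For $g\equiv1$ we have $\cons_T=\cR_t=\pan_T=0$. Therefore $N_*\le N_0<d^2/(d-19\kappa)$ if $20\kappa\le d$, and $N_*\le4d$ on groups of Heisenberg type.

Finally, on these groups $\kappa=m$ and $\omega=0$. If $20m\le d$, then
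\[
c_1=1+O\Big(\frac md\Big),\qquad c_2=\frac{3\sqrt m}d\Big(1+O\Big(\frac md\Big)\Big),\qquad c_3=\frac1d+O\Big(\frac m{d^3}\Big).
\]
So $d/N_0=1-\frac{9m}{4d}+O(m^2/d^2)$. Since $d/N_0\ge1/20$, it follows that $N_*\le N_0=d+\frac94m+O(m^2/d)$. If $20m>d$, the upper bound in \eqref{eq:nine-fourths} follows from $N_*\le4d$.
\end{proof}

\begin{Remark}\label{rem:generic}
Let $L$ be the maximum of $\sqrt d\,\|J\|_{\rm op}/|J|$ over the non-zero matrices $J$ in the span of $J_1,\dots,J_m$. For $|e|=1$ the $m\times m$ matrix $(\langle J_\alpha e,J_\beta e\rangle)$ has operator norm at most $L^2$, so $\kappa\le mL^4$. Suppose that the span is generated by $m\le d$ independent standard Gaussian skew-symmetric matrices $G_\alpha$. The usual bounds for Gaussian matrices and tensors give
\[
\Big\|\sum_\alpha\xi_\alpha G_\alpha\Big\|_{\rm op}\le C\sqrt d,\qquad\Big|\sum_\alpha\xi_\alpha G_\alpha\Big|\ge\frac d2\qquad\text{for all unit vectors }\xi,
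\]
with probability tending to one as $d\to\infty$. On this event $L\le2C$. Hence $20\kappa\le d$ as soon as $m\le cd$, with $c>0$ universal.
\end{Remark}

\section{Lower bounds and counterexamples}\label{sec:sharp}

We shall test the inequalities at time zero. Call a function $f$ \emph{regular} if it is positive, of Schwartz class, and $\int|X^If|^qf^{1-q}<\infty$ for all $I$ and all $q\ge1$. Differentiating $\sfP_tf(w)=\int f(ww')p_t(w')\,\d w'$ gives
\[
|X^I\sfP_tf|(w)\le C_I\sum_{|I'|\le2|I|}\int(1+\sfd(w'))^{|I|}\,|X^{I'}f|(ww')\,p_t(w')\,\d w' .
\]
So for regular $f$, H\"older's inequality shows that $\int|X^I\sfP_tf|^q(\sfP_tf)^{1-q}$ stays bounded as $t\to0$. By uniform integrability, $\cI(\sfP_tf)\to\cI(f)$ and $\cJ(\sfP_tf)\to\cJ(f)$. Also $\cH(\sfP_tf)\to\cH(f)$, by dominated convergence. In the same way, if $f$ and $g$ are regular, then $\cI(\rho_{T/2})$, $\cons_T$ and the right-hand sides of \eqref{eq:derivatives} at $t=T/2$ converge to their values at $T=0$. For a regular density $u$, the proof of \eqref{eq:bochner} gives
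\begin{equation}\label{eq:J}
\cJ(u)=\int\big(|H|^2-3|W|^2\big)u,\qquad H+W=D\log u .
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{thm:general}]
Suppose that \eqref{eq:costa} holds with $N=Q$, and let $u$ be a regular density. Since $\sfP_tu$ is an average of left translates of $p_t$, concavity of the entropy gives $\cN_Q(\sfP_tu)\ge\cN_Q(p_t)=t\,\cN_Q(p_1)$. A concave function on $(0,\infty)$ with this lower bound has derivative at least $\cN_Q(p_1)$ everywhere. Letting $t\to0$, we obtain
\[
\frac2Q\,\cN_Q(u)\,\cI(u)\ge\cN_Q(p_1).
\]
Equality holds for $u=p_1$, because $\cI(p_1)=Q/2$. So the first variation of $\cN_Q\cI$ at $p_1$ vanishes along all perturbations in $C_c^\infty$ with zero integral. With $\ell:=\log p_1$, this means that
\[
\ell+2\Delta\ell+|\nabla\ell|^2\quad\text{is constant.}
\]
We restrict this identity to the center $\{x=0\}$. There $\nabla\ell=0$, since $p_1$ is even in $x$. The heat equation and the scaling of $p_t$ then give $\Delta\ell=-Q/2-\langle z,\nabla_z\ell\rangle$. Hence $F(z):=\ell(0,z)-\ell(0,0)$ satisfies $F=2\langle z,\nabla_zF\rangle$, that is, $F$ is homogeneous of degree $1/2$. Being smooth, $F$ vanishes identically. This contradicts the decay of $p_1$. Therefore $N_*>Q$.
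\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:htype}]
Let $u$ be proportional to $\exp(-\frac12|x|^2-\frac b2|z|^2)$. Then
\[
\nabla\log u=-x-\frac b2\sum_\alpha z_\alpha J_\alpha x,\qquad
H=-\Id-\frac b4\sum_\alpha J_\alpha x\otimes J_\alpha x,\qquad|W|^2=\frac d4b^2|z|^2 .
\]
The vectors $x,J_1x,\dots,J_mx$ are orthogonal and have the same length. With $r=bd/4$, formula \eqref{eq:J} gives
\[
\cI(u)=d+mr,\qquad\cJ(u)=d+2mr+\Big(1+\frac2d\Big)mr^2-3mr .
\]
Choose $r=3/2$ and let $t\to0$ in \eqref{eq:equiv}. We get
\[
N_*\ge\frac{(d+\frac32m)^2}{d+\frac34m+\frac{9m}{2d}}=d+\frac94m+O\Big(\frac{m^2}d\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge}(iii)]
Pick indices with $(J_\alpha)_{ij}\ne0$. Let $\theta\in C_c^\infty(\G)$ coincide with $x_j+(J_\alpha)_{ij}x_iz_\alpha$ near the origin. Then $\Gamma_2(\theta)(0)=-2(J_\alpha)_{ij}^2$, so $\int\Gamma_2(\theta)u_0<0$ for a sufficiently concentrated Gaussian density $u_0$.

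Let $\rho:=\delta u_0+(1-\delta)u_R$, where $u_R(x,z)=R^{-Q}u_0(x/R,z/R^2)$. As $R\to\infty$, we have $u_R\to0$ uniformly and $\cI(u_R)\to0$. Using the convexity of $\cI$, we get
\[
\lim_{R\to\infty}\int\Gamma_2(\theta)\rho=\delta\int\Gamma_2(\theta)u_0,\qquad
\limsup_{R\to\infty}\ \cI(\rho)\int|\nabla\theta|^2\rho\le\delta^2\,\cI(u_0)\int|\nabla\theta|^2u_0 .
\]
So we can fix $\delta$ small, and then $R$ large, such that
\begin{equation}\label{eq:choice}
-N\int\Gamma_2(\theta)\rho>\cI(\rho)\int|\nabla\theta|^2\rho .
\end{equation}
For $\beta>0$ take the regular functions $f=\sqrt\rho\,e^{-\beta\theta/2}$ and $g=c_T\sqrt\rho\,e^{\beta\theta/2}$, where $c_T$ normalizes the mass; $c_T\to1$ as $T\to0$. Suppose that \eqref{eq:tam} holds at $t=T/2$ for all $T$. Since $\cN_N''\ge\frac2N\cN_N\cH''$, letting $T\to0$ in \eqref{eq:derivatives} gives
\[
-N\Big(\beta^2\int\Gamma_2(\theta)\rho+\cJ(\rho)\Big)\le\cI(\rho)\Big(\beta^2\int|\nabla\theta|^2\rho-\cI(\rho)\Big).
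\]
For large $\beta$ this contradicts \eqref{eq:choice}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
After a polynomial change of coordinates with constant Jacobian, the generators of $\mathbb S_m$ are
\[
X_0=\partial_{x_0},\qquad X_\alpha=\partial_{x_\alpha}+x_0\,\partial_{z_\alpha},\qquad\alpha=1,\dots,m .
\]
Let $u$ be proportional to $\exp(-\frac12x_0^2-\frac\varepsilon2\sum_{\alpha\ge1}x_\alpha^2-\frac b2|z|^2)$. The non-zero entries of $D\log u$ are
\[
X_0X_0\log u=-1,\qquad X_\alpha X_\alpha\log u=-(\varepsilon+bx_0^2),\qquad X_0X_\alpha\log u=-bz_\alpha .
\]
Hence $|W|^2=\frac12b^2|z|^2$ and $|H|^2=1+m(\varepsilon+bx_0^2)^2+|W|^2$. By \eqref{eq:J},
\[
\cJ(u)=1+m(\varepsilon^2+2\varepsilon b+3b^2-b),\qquad\cI(u)=1+m(\varepsilon+b).
\]
For $b=1/6$ we have $\cJ(u)\to1-m/12$ as $\varepsilon\to0$, and this limit is negative if $m\ge13$. Since $\frac\d{\d t}\cI(\sfP_tu)=-2\cJ(\sfP_tu)$, the first claim follows for $\mathbb S_m$.

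The free step-two group of rank $m+1$ has $\mathbb S_m$ as its quotient by further central coordinates $z'$. Multiply $u$ by the Gaussian density proportional to $\exp(-\frac{\varepsilon'}2|z'|^2)$. This changes $D\log u$ by $O(\varepsilon'|x|^2+\varepsilon'|z'|)$, whose mean square tends to zero with $\varepsilon'$. By \eqref{eq:J}, $\cJ$ is still negative for small $\varepsilon'$.

For the last claim take $\varepsilon=b=1/m$, so that $\cI(u)=3$. The density $\sfP_tu$ is the law at time $t$ of the diffusion
\[
\d x_0=\sqrt2\,\d B^0,\qquad\d x_\alpha=\sqrt2\,\d B^\alpha,\qquad\d z_\alpha=\sqrt2\,x_0\,\d B^\alpha
\]
started from $u$. Given $B^0$ and $x_0(0)$, the pairs $(x_\alpha(t),z_\alpha(t))$ are independent and Gaussian. The determinant of their covariance matrix is at least $m\big(m+2\int_0^tx_0^2\big)$, and it equals $m^2$ at time zero. Conditioning on $B^0$ can only reduce the entropy, so
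\[
\cH(\sfP_tu)-\cH(u)\ge\frac m2\,\mathbf E\log\Big(1+\frac2m\int_0^tx_0^2\Big),
\]
where $\mathbf E$ is the expectation for the diffusion. Now $\int_0^tx_0^2\ge2\min_{c\in\R}\int_0^t(B^0-c)^2$. By Brownian scaling, the right-hand side has the law of $t^2V$ for a fixed positive random variable $V$. Choosing $t=\sqrt m$, we find
\[
\int_0^{\sqrt m}\cI(\sfP_tu)\,\d t\ge\frac m2\,\mathbf E\log(1+2V).
\]
Hence $\sup_t\cI(\sfP_tu)\ge c\sqrt m\,\cI(u)$ with $c=\frac16\mathbf E\log(1+2V)$.
\end{proof}

\end{document}
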